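# Adapting to Misspecification in Contextual Bandits without Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster, Gentile, Mohri, and Zimmert showed that an online regression oracle suffices to learn contextual bandits with $d$-dimensional actions when the misspecification level $\varepsilon$ is unknown. Their proof runs a bandit master with negative regret on top of importance-weighted base learners. Is this machinery necessary? We give a short, self-contained proof of the same bound, $O(\sqrt{dT\,\mathsf{Reg}_{\rm Sq}(T)\log T}+\varepsilon\sqrt d\,T)$, that uses no master, no importance weights, and no adaptive learning rates. The algorithm trains logarithmically many copies of the oracle at fixed rates. It exploits according to the first copy and consults the others only to decide where to explore. The analysis rests on a deterministic inequality about a single round.

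## 1 Introduction

The reduction from contextual bandits to online regression of Foster and Rakhlin (2020) has a two-step analysis. A deterministic inequality bounds the regret of one round by the oracle's squared error, and the oracle's guarantee bounds the sum of these errors. This argument tolerates a misspecified model, but only if the amount of exploration is tuned to the misspecification level.

Foster, Gentile, Mohri, and Zimmert (2020), henceforth FGMZ, removed the need to know that level, even with adversarial contexts and infinite action sets. They run one base learner per guess and choose among the learners with an adversarial bandit algorithm. This master may starve the correct learner of data. Each learner therefore needs a weighted oracle and a learning rate that tracks its smallest selection probability so far. The master in turn needs a negative regret term that cancels the resulting cost. We ask whether the original two-step analysis can deliver the adaptive result directly.

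**Our results.** We show that it can. We prove the main theorem of FGMZ (their Theorem 1) in the same generality, with the same dependence on every parameter, including the factor $\sqrt{\log T}$. The reduction is efficient. All of its parameters are fixed in advance, and it carries no state between rounds other than that of the oracles.

The new ingredient is a *shared gap*: an action is explored less only if every copy of the oracle predicts that it is bad. The copy suited to the true misspecification level thus keeps good actions in play, and the algorithm never has to identify that copy. The proof uses no external results beyond elementary linear algebra and probability.

### 1.1 Related Work

The closest work is FGMZ, whose master refines the Corral algorithm of Agarwal et al. (2017). Later treatments of unknown misspecification or corruption by Jin et al. (2023) and Liu et al. (2023) keep the master–base architecture. So do Hu et al. (2026), who extend the FGMZ argument to adaptively chosen action sets.

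The exploration component of FGMZ already has a simpler substitute. Foster et al. (2021) and Zhu et al. (2022) combine inverse gap weighting (Abe and Long, 1999) with an optimal design on rescaled actions, which can replace the log-determinant barrier. The shortest earlier route to the theorem that we know makes this substitution, and it still requires the master and the importance-weighted analysis. We borrow the rescaled design and remove those two components. Our Lemmas 1 and 3 are standard, and are proved only for completeness. The contribution is the gap (2) and Lemma 2.

Masters have been avoided in more restricted settings. Takemura et al. (2021) treat linear models using layered confidence bounds, and Liu et al. (2024) observe that this analysis extends to root-mean-square misspecification. Krishnamurthy et al. (2021) treat finitely many actions and i.i.d. contexts using a misspecification test. These results do not cover general regression oracles with adversarial contexts.

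Training copies of a learner at geometrically decreasing rates is an idea of Lykouris et al. (2018) for corrupted multi-armed bandits. There, an elimination by a rarely trained copy is imposed on the more frequently trained ones. Here, an additional copy can only lower an action's gap.

## 2 Problem Setting

We use the model of FGMZ. Let $\mathcal A$ be the Euclidean unit ball in $\mathbb R^d$, and let $T\ge2$. An oblivious adversary fixes a sequence $S=(x_t,\mathcal A_t)_{t=1}^T$ of contexts $x_t\in\mathcal X$ and arbitrary nonempty action sets $\mathcal A_t\subseteq\mathcal A$. In round $t$ the learner sees $(x_t,\mathcal A_t)$, plays $a_t\in\mathcal A_t$, and observes a loss $\ell_t\in[-1,1]$. Given everything that precedes it, $\ell_t$ has mean $\mu(a_t,x_t)$, where $\mu$ is unknown. The regret is

$$\mathsf{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\mu(a_t,x_t)-\inf_{a\in\mathcal A_t}\mu(a,x_t)\Big).$$

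### 2.1 Misspecification

The learner models the losses with a class $\mathcal F$ of functions $f:\mathcal X\to\mathbb R^d$. The error of $f$ and the misspecification level of $S$ are

$$\varepsilon(f)=\Big(\frac1T\sum_{t=1}^T\sup_{a\in\mathcal A_t}\big(\langle a,f(x_t)\rangle-\mu(a,x_t)\big)^2\Big)^{1/2},\qquad \varepsilon_T(S)=\inf_{f\in\mathcal F}\varepsilon(f).$$

The learner is given no information about $\varepsilon_T(S)$.

### 2.2 Regression Oracles

In each round, an online regression oracle receives $x_t$, outputs $\hat\theta_t\in\mathbb R^d$, and is then shown an example $(a_t,\ell_t)\in\mathcal A\times[-1,1]$. It may be randomized.

**Assumption 1.** There is a known number $R=\mathsf{Reg}_{\rm Sq}(T)$ such that, for every $f\in\mathcal F$ and every adaptively chosen sequence of contexts and examples,

$$\mathbb E\sum_{t=1}^T\Big[(\langle a_t,\hat\theta_t\rangle-\ell_t)^2-(\langle a_t,f(x_t)\rangle-\ell_t)^2\Big]\le R.$$

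The weighted oracle assumed by FGMZ satisfies Assumption 1 when all weights are set to one. Their unweighted oracle satisfies it as well.

We adopt the normalization $dTR\ge1$. If it fails, raising $R$ to $1/(dT)$ adds only $O(\sqrt{\log T})$ to our bound. The proof of FGMZ absorbs a larger additive term, of order $\sqrt{T\log T}$.

**Additional notation.** We write $[M]=\{1,\dots,M\}$ and $(u)_+=\max\{u,0\}$. For a distribution $p$ and a function $\phi$ on actions, $\mathbb E_p[\phi]$ means $\mathbb E_{a\sim p}[\phi(a)]$.

## 3 Adapting to Misspecification: A Reduction with Fixed Rates

We prove the theorem of FGMZ with explicit constants.

**Theorem 1.** *Under Assumption 1, Algorithm 1 below satisfies, for every sequence $S$,*

$$\mathsf{Reg}(T)\le14\sqrt{dT\,\mathsf{Reg}_{\rm Sq}(T)\,\lceil\log_2T\rceil}+20\,\varepsilon_T(S)\sqrt d\,T.$$

*If one oracle step takes time $\mathcal T_{\rm Sq}$, then a round with $n$ actions takes time $O\big((\mathcal T_{\rm Sq}+nd)\log T+nd^3\log(2n)\big)$.*

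Up to logarithmic factors, the running time is $\mathcal T_{\rm Sq}+n\cdot\mathrm{poly}(d)$, as in FGMZ.

For the class $\mathcal F=\{x\mapsto\theta:\|\theta\|\le1\}$, the online Newton step satisfies Assumption 1 with $R=O(d\log T)$ (Hazan et al., 2007). This recovers the answer FGMZ gave to a question of Lattimore et al. (2020).

**Corollary 1.** *For linear contextual bandits, an efficient algorithm attains regret $O(d\sqrt T\log T+\varepsilon_T(S)\sqrt d\,T)$ without knowing $\varepsilon_T(S)$.*

We first recall how to explore with respect to a given gap function. We then define the shared gap and state the one-round inequality. Finally, we bound the errors of the oracles and sum over rounds. The three lemmas are proved in full in Appendix A.

### 3.1 Exploring with a Given Gap: The Rescaled Design

We use an approximate form of the optimal design theorem of Kiefer and Wolfowitz (1960).

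**Lemma 1.** *For every nonempty bounded family $(b_i)_{i\in I}$ in $\mathbb R^d$, there is a finitely supported distribution $\lambda$ on $I$ such that*

$$\langle b_i,z\rangle^2\le2d\;\mathbb E_{j\sim\lambda}\langle b_j,z\rangle^2\qquad\text{for all }i\in I,\ z\in\mathbb R^d.$$

*If $|I|=n$, it can be computed in $O(nd^3\log(2n))$ arithmetic operations.*

Suppose we are given a function $g:\mathcal A_t\to[0,\infty)$, an action $\hat a$ with $g(\hat a)=0$, and a scale $\eta>0$. Put $h=1+g/\eta$, and let $\lambda$ be the distribution from Lemma 1 for the family $\big(a/\sqrt{h(a)}\big)_{a\in\mathcal A_t}$. Define $\mathsf{Explore}(g,\hat a,\eta)$ to be the law of the following action:

> Draw $a\sim\lambda$. Keep it with probability $1/h(a)$, and otherwise replace it by $\hat a$.

This is the construction of Zhu et al. (2022), applied to an arbitrary gap function. The distribution $p=\mathsf{Explore}(g,\hat a,\eta)$ satisfies, for all $a\in\mathcal A_t$ and $z\in\mathbb R^d$,

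$$\mathbb E_p[g]\le\eta\qquad\text{and}\qquad\langle a,z\rangle^2\le2d\Big(1+\frac{g(a)}\eta\Big)\,\mathbb E_{b\sim p}\langle b,z\rangle^2.\tag{1}$$

The first inequality holds because $g/h\le\eta$ and $g(\hat a)=0$. The second follows from Lemma 1 because $p(b)\ge\lambda(b)/h(b)$ for every $b$.

### 3.2 Combining the Oracles: The Shared Gap

Set

$$M=\lceil\log_2T\rceil,\qquad\delta=\sqrt{dRM/T},\qquad\delta_m=2^m\delta,\qquad q_m=\frac{2^{-m}}M\quad(m\in[M]),$$

and let $q_0=1-\sum_{m=1}^Mq_m$. These choices give

$$q_m\delta_m=\frac\delta M,\qquad\sum_{m=1}^Mq_m\le\frac1M,\qquad\delta_M\ge T\delta\ge1.$$

**Algorithm 1.** Start $M$ independent copies of the oracle. In each round $t$:

1. Pass $x_t$ to every copy $m\in[M]$, receive $\hat\theta_{t,m}$, and write $y_m(a)=\langle a,\hat\theta_{t,m}\rangle$.
2. Choose $\hat a\in\mathcal A_t$ with $y_1(\hat a)\le\inf_{\mathcal A_t}y_1+\delta_1$, for instance an exact minimizer if one exists. Define the threshold and the shared gap by
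$$v=y_1(\hat a)+\delta_1,\qquad g(a)=\Big(\min_{m\in[M]}\{y_m(a)+\delta_m\}-v\Big)_+.\tag{2}$$
3. Let $p_0$ be the point mass at $\hat a$, and let $p_m=\mathsf{Explore}(g,\hat a,\delta_m)$ for $m\in[M]$. Draw $m_t\sim(q_0,\dots,q_M)$, play $a_t\sim p_{m_t}$, and observe $\ell_t$.
4. If $m_t\ge1$, show $(a_t,\ell_t)$ to copy $m_t$. Show the null example $(0,0)$ to every copy $m\neq m_t$.

Taking $m=1$ in (2) gives $g(\hat a)=0$, so step 3 is well defined. The null example is a legal input because $0\in\mathcal A$, and every prediction has zero loss on it.

To see the idea, let $k$ be the unknown index with $\delta_k\approx\delta+\varepsilon_T(S)\sqrt d$, which is the target regret per round. Actions with $g(a)=0$ are not downweighted, so copy 1 predicts them to accuracy about $\delta_k$ on average. Actions with $g(a)>0$ are predicted to be bad by every copy, including copy $k$, whose scale suits the misspecification. In neither case can an action be much better than $\hat a$.

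The price is that any of the $M$ copies can cause a bad action to be explored. Exploration has total probability at most $1/M$, however, so we pay only for the *average* of their errors. The next lemma makes this precise.

**Lemma 2.** *Fix a round and arbitrary predictions of the copies, and let $p=\sum_{m=0}^Mq_mp_m$ be the law of the action played. Take any linear function $y(a)=\langle a,\theta\rangle$ and any $k\in[M]$, and define*

$$X_m=\frac{d\;\mathbb E_{p_m}[(y_m-y)^2]}{2\max\{\delta_m,\delta_k\}}\qquad(m\in[M]).$$

*Then*

$$\mathbb E_p[y]-\inf_{\mathcal A_t}y\;\le\;5\delta_k+2X_1+X_k+\frac1M\sum_{m=1}^MX_m.$$

The inequality holds for all $k$ simultaneously, so $k$ can be chosen in the analysis. This takes the place of model selection.

### 3.3 Putting Everything Together

We now attach the round index $t$ to the quantities above. Since each copy is trained at a fixed rate, its error is controlled by the usual calculation (cf. Foster and Rakhlin, 2020, Section 5.1).

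**Lemma 3.** *Fix $f\in\mathcal F$ and let $y^\star_t(a)=\langle a,f(x_t)\rangle$. For every $m\in[M]$,*

$$\mathbb E\sum_{t=1}^T\mathbb E_{p_{t,m}}\big[(y_{t,m}-y_t^\star)^2\big]\le\frac{2R}{q_m}+4\varepsilon(f)^2\,T.$$

**Proof of Theorem 1.** Fix $f\in\mathcal F$ and write $\varepsilon=\varepsilon(f)$. We show that $\mathsf{Reg}(T)\le14\delta T+20\varepsilon\sqrt d\,T$. The regret bound follows by taking the infimum over $f$.

Since $\mathsf{Reg}(T)\le2T$, we may assume $\varepsilon\sqrt d\le1\le\delta_M$. Let $k\in[M]$ be the smallest index with $\delta_k\ge\varepsilon\sqrt d$. Then $\delta_k\le2\delta+2\varepsilon\sqrt d$.

Apply Lemma 2 in each round with this $k$ and with $y=y_t^\star$. By Lemma 3, every copy $m$ obeys the same bound:

$$\mathbb E\sum_{t=1}^TX_{t,m}\le\frac{dR}{q_m\delta_m}+\frac{2d\varepsilon^2T}{\delta_k}\le\frac{dRM}\delta+2\varepsilon\sqrt d\,T=(\delta+2\varepsilon\sqrt d)\,T.$$

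Replacing $\mu(\cdot,x_t)$ by $y_t^\star$ changes the regret of round $t$ by at most $2\sup_{\mathcal A_t}|y_t^\star-\mu(\cdot,x_t)|$. By Cauchy–Schwarz, these terms sum to at most $2\varepsilon T$. The coefficients of the $X_m$ in Lemma 2 sum to $4$, so

$$\mathsf{Reg}(T)\le2\varepsilon T+5\delta_kT+4(\delta+2\varepsilon\sqrt d)\,T\le14\delta T+20\varepsilon\sqrt d\,T.$$

For the running time, each round takes $M$ oracle steps and $O(Mnd)$ operations to compute $\hat a$ and $g$. Only $p_{m_t}$ has to be constructed, so Lemma 1 is invoked at most once. ∎

### 3.4 Extension: Adaptively Chosen Contexts

Suppose that $(x_t,\mathcal A_t)$ may depend on the first $t-1$ rounds. Lemma 2 is unaffected because it is deterministic. The proofs of Lemma 3 and Theorem 1 then apply with the deterministic number $(\mathbb E[\varepsilon(f)^2])^{1/2}$ in place of $\varepsilon(f)$. Hence Theorem 1 holds against adaptive adversaries, with $\varepsilon_T(S)$ replaced by $\inf_{f\in\mathcal F}(\mathbb E[\varepsilon(f)^2])^{1/2}$.

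## 4 Discussion

Adapting to misspecification does not require comparing the performance of different learners. It is enough to combine their predictions within each round. The computational price is $\lceil\log_2T\rceil$ oracle queries per round, whereas FGMZ maintain a similar number of copies but query only one. We have not addressed their secondary results on bandit aggregation and on the average dimension of the action sets.

Two questions arise from the argument:

- Can a rule with fixed sampling rates avoid the factor $\sqrt{\log T}$?
- Lemma 2 uses linearity only through (1). Which other decision problems admit such an exploration distribution for an arbitrary gap function?

## References

- N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.
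- D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020. arXiv:2107.05745.
- D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020. arXiv:2002.04926.
- E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.
- Z. Hu, Y. Yao, J. Zhang, and Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
- T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, and H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. arXiv:2305.17380, 2023.
- L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research* 21, 1996.
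- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12, 1960.
- S. K. Krishnamurthy, V. Hadad, and S. Athey. Adapting to misspecification in contextual bandits with offline regression oracles. *ICML*, 2021. arXiv:2102.13240.
- T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- H. Liu, A. Tajdini, A. Wagenmaker, and C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. *NeurIPS*, 2024. arXiv:2410.07533.
- H. Liu, C.-Y. Wei, and J. Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. arXiv:2309.00814, 2023.
- T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018. arXiv:1803.09353.
- K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*, 2021.
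- H. P. Wynn. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics* 41, 1970.
- Y. Zhu, D. J. Foster, J. Langford, and P. Mineiro. Contextual bandits with large action spaces: Made practical. *ICML*, 2022. arXiv:2207.05836.

## A Proofs from Section 3

### A.1 Proofs from Section 3.1

**Proof of Lemma 1.** We use the classical determinant iteration (Wynn, 1970; Khachiyan, 1996) with a fixed step size.

Work in the span of the family, projecting $z$ onto it. Let $r\le d$ be its dimension; the case $r=0$ is trivial. Write $H_\lambda=\mathbb E_{j\sim\lambda}[b_jb_j^\top]$. Start with $\lambda$ uniform on a finite spanning subfamily, using all of $I$ if $I$ is finite.

While some $i$ has $b_i^\top H_\lambda^{-1}b_i>2r$, replace $\lambda$ by $(r\lambda+\mathbf e_i)/(r+1)$, where $\mathbf e_i$ is the point mass at $i$. This multiplies $\det H_\lambda$ by

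$$\Big(\frac r{r+1}\Big)^r\Big(1+\frac{b_i^\top H_\lambda^{-1}b_i}r\Big)>\frac3e>1.$$

The determinant is bounded because the family is, so the process stops. At that point Cauchy–Schwarz gives, for all $i$ and $z$,

$$\langle b_i,z\rangle^2\le(b_i^\top H_\lambda^{-1}b_i)(z^\top H_\lambda z)\le2d\;\mathbb E_{j\sim\lambda}\langle b_j,z\rangle^2.$$

If $|I|=n$, then $H_\lambda\preceq nH_{\rm unif}$ for every $\lambda$, so the determinant grows by a factor of at most $n^r$ in total. There are therefore $O(d\log(2n))$ iterations, each costing $O(nd^2)$ operations. ∎

### A.2 Proofs from Section 3.2

**Proof of Lemma 2.** Write $s=\delta_k$ and $\sigma_m=\max\{\delta_m,s\}$, so that $\sigma_1=\sigma_k=s$. The second inequality in (1), with $z=\hat\theta_{t,m}-\theta$, reads

$$(y_m(a)-y(a))^2\le4\,\sigma_m\Big(1+\frac{g(a)}{\delta_m}\Big)X_m.$$

By the AM–GM inequality, for all $a\in\mathcal A_t$ and $m\in[M]$,

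$$|y_m(a)-y(a)|\le\sigma_m+\frac{\sigma_m}{\delta_m}\,g(a)+X_m.\tag{3}$$

We use (3) to compare both the best action and the played action with the threshold $v$.

*No action is far below the threshold.* Let $a\in\mathcal A_t$. If $g(a)=0$, the choice of $\hat a$ and (3) with $m=1$ give

$$v\le y_1(a)+2\delta_1\le y(a)+3s+X_1.$$

If $g(a)>0$, then (2) and (3) with $m=k$ give

$$v+g(a)\le y_k(a)+s\le y(a)+2s+g(a)+X_k,$$

and $g(a)$ cancels. Combining the two cases,

$$v\le\inf_{\mathcal A_t}y+3s+X_1+X_k.\tag{4}$$

*The played action is not far above the threshold.* Since $g(\hat a)=0$ and $y_1(\hat a)\le v$, inequality (3) with $m=1$ gives

$$y(\hat a)\le v+s+X_1.\tag{5}$$

For an arbitrary $a\in\mathcal A_t$, let $j$ attain the minimum in (2), so that $y_j(a)\le v+g(a)-\delta_j$. We have $\sigma_j-\delta_j\le s$ and $1\le\sigma_j/\delta_j\le s/\delta_1=s/(2\delta)$. Hence (3) with $m=j$ gives

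$$y(a)\le v+(\sigma_j-\delta_j)+\Big(1+\frac{\sigma_j}{\delta_j}\Big)g(a)+X_j\le v+s+\frac s\delta\,g(a)+\sum_{m=1}^MX_m.\tag{6}$$

Use (5) under $p_0$ and (6) under $p_1,\dots,p_M$. By (1), $\sum_{m=1}^Mq_m\mathbb E_{p_m}[g]\le\sum_{m=1}^Mq_m\delta_m=\delta$. Since also $\sum_{m=1}^Mq_m\le1/M$, we obtain

$$\mathbb E_p[y]\le v+2s+X_1+\frac1M\sum_{m=1}^MX_m.$$

Substituting (4) completes the proof. ∎

### A.3 Proofs from Section 3.3

**Proof of Lemma 3.** Write $\mu_t=\mu(\cdot,x_t)$. Null examples contribute nothing, so the excess square loss of copy $m$ over $f$ in round $t$ is

$$\mathbb I\{m_t=m\}\Big[(y_{t,m}(a_t)-\ell_t)^2-(y_t^\star(a_t)-\ell_t)^2\Big].$$

The bracket is affine in $\ell_t$. Given the past and the predictions of round $t$, the conditional mean of this expression is therefore

$$q_m\,\mathbb E_{p_{t,m}}\big[(y_{t,m}-\mu_t)^2-(y_t^\star-\mu_t)^2\big].$$

Summing over $t$ and applying Assumption 1 to copy $m$ gives

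$$\mathbb E\sum_{t=1}^T\mathbb E_{p_{t,m}}\big[(y_{t,m}-\mu_t)^2\big]\le\frac R{q_m}+\varepsilon(f)^2\,T.$$

The claim follows from $(y_{t,m}-y_t^\star)^2\le2(y_{t,m}-\mu_t)^2+2(y_t^\star-\mu_t)^2$ and the definition of $\varepsilon(f)$. ∎
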